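\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\makeatletter
\newtheorem*{rep@theorem}{\rep@title}
\newenvironment{reptheorem}[1]{\def\rep@title{Theorem \ref{#1}}\begin{rep@theorem}}{\end{rep@theorem}}
\makeatother
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\bf\LARGE Monotonicity of entropy without independence}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

\begin{abstract}
Artstein, Ball, Barthe and Naor proved that entropy increases at every step of the central limit theorem. We show that sign symmetry can take the place of independence in this result. If the joint law of $X_1,\dots,X_n$ is invariant under changing the sign of any one variable, and their sum has finite entropy, then all the fractional subset-sum entropy power inequalities hold, with each partial sum conditioned on the variables it omits. The magnitudes of the variables may depend on each other arbitrarily. The proof averages translates of a single transport map. For real summands with finite variances and finite joint entropy, we characterize equality in the leave-one-out inequality: it forces a Gaussian vector for $n=2$, but not for $n\ge3$. We also prove monotonicity for the mean entropy of uniformly random $k$-dimensional projections. In conditional form, this holds for every random vector with finite entropy and finite second moments.
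\end{abstract}

\section{Introduction}

The entropy power of an $\real^d$-valued random vector $U$ is $N(U)=(2\pi e)^{-1}e^{2h(U)/d}$, where $h$ is differential entropy. The entropy power inequality (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} asserts that
\begin{equation}\label{eq: epi}
N(U+V)\ge N(U)+N(V)
\end{equation}
when $U$ and $V$ are independent. For i.i.d.\ summands, it shows that the entropy of $(X_1+\dots+X_n)/\sqrt n$ increases when $n$ is doubled. Whether it increases from each $n$ to the next was a long-standing problem, solved by Artstein, Ball, Barthe and Naor \cite{ABBN04}. Their result was extended by Madiman and Barron \cite{MadBar07} and by Madiman and Ghassemi \cite{MadGha19}. Write $Y_S=\sum_{i\in S}X_i$ for $S\subseteq[n]=\{1,\dots,n\}$, and $Y=Y_{[n]}$. If the $X_i$ are independent, then
\begin{equation}\label{eq: fractional}
N(Y)\ge\sum_S\beta_S\,N(Y_S)\qquad\text{whenever }\beta_S\ge0\text{ and }\sum_{S\ni i}\beta_S\le1\text{ for all }i.
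\end{equation}
Singletons give the EPI, and sets of size $n-1$ give monotonicity. Further proofs of monotonicity appear in \cite{TulVer06, Shl07, Cou16}. These arguments combine a Gaussian perturbation with a form of Hoeffding's variance drop inequality for independent variables \cite{Hoe48}.

Hao and Jog \cite{HaoJog18} found that an inequality of EPI type survives under a quite different hypothesis. Call $X=(X_1,\dots,X_n)$ \emph{symmetric} if its law does not change when any $X_i$ is replaced by $-X_i$. Uniform distributions on $\ell_p$ balls have this property, as do finite stretches of GARCH processes with symmetric innovations. For symmetric $X$ in $\real^n$, they proved
\begin{equation}\label{eq: hj}
h\left(\frac{X_1+\dots+X_n}{\sqrt n}\right)\ge\frac{h(X)}{n}.
\end{equation}
A complex analogue is given in \cite{MNT19}. In the i.i.d.\ case, inequality \eqref{eq: hj} compares the $n$-th normalized sum with the first. Our main result is that symmetry also yields the whole family \eqref{eq: fractional}.

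\begin{reptheorem}{thm: main}
Let $X_1,\dots,X_n$ take values in $\real^d$. If $X$ is symmetric and $Y$ has finite entropy, then for all weights $\beta_S$ as in \eqref{eq: fractional},
\[
N(Y)\ge\sum_S\beta_S\,N(Y_S\mid X_{S^c}).
\]
\end{reptheorem}

If $X$ is also exchangeable, with finite entropy and finite second moments, we obtain the chain
\begin{equation}\label{eq: chain}
h(X_1\mid X_2,\dots,X_n)\le h\left(\frac{X_1+X_2}{\sqrt2}\,\Big|\,X_3,\dots,X_n\right)\le\dots\le h\left(\frac{X_1+\dots+X_n}{\sqrt n}\right).
\end{equation}
For i.i.d.\ summands the conditioning has no effect, and this is the monotonicity of \cite{ABBN04}. In general the conditioning cannot be dropped. Take $X_1=(U+V)/\sqrt2$ and $X_2=(U-V)/\sqrt2$, with $U,V$ independent and uniform on $[-1,1]$. Then $X$ is symmetric and exchangeable, but $h((X_1+X_2)/\sqrt2)=h(U)<h(X_1)$.

For $d=1$ and sets of size $n-1$, the theorem has a simple reading in terms of mutual information:
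\begin{equation}\label{eq: info}
\sum_{j=1}^n\left(1-e^{-2I(X_j;Y)}\right)\ge1.
\end{equation}
For independent Gaussians the $j$-th term is the squared correlation of $X_j$ and $Y$, and these add up to one. Thus no symmetric dependence structure hides the summands from their sum better than independent Gaussians do.

Entropy inequalities for dependent summands go back to Carlen and Soffer \cite{CarSof91}. Takano \cite{Tak96}, Johnson \cite{Joh04} and Rioul \cite{Rio11} obtained versions of \eqref{eq: epi} under conditions on Gaussian perturbations of the summands, and the use of conditional entropy powers is due to Johnson. Madiman, Melbourne and Roberto \cite{MMR25} recently gave a general version with an error term, and deduced $N(Y)\ge\sum_iN(X_i\mid X_{[n]\setminus i})$ for log-supermodular densities. These results bound $N(Y)$ through the individual summands. We are not aware of earlier work that obtains the inequalities for overlapping sums, with their sharp constants, for symmetric dependent variables.

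Our proof of Theorem \ref{thm: main} does not use Fisher information. For $d=1$, let $G$ be the nondecreasing function for which $G(Y)$ is standard Gaussian. We average $G(Y)$ over the signs of the variables outside $S$, and show that the variance of this average is an upper bound for $N(Y_S\mid X_{S^c})/N(Y)$. Orthogonality on the cube $\{-1,1\}^n$ then finishes the proof. Monotone transport was used for Young's inequality by Barthe \cite{Bar98} and for the EPI by Rioul \cite{Rio17}. Those proofs transport each summand, whereas we transport only the sum. The same argument also proves the leave-one-out inequality of \cite{ABBN04} for independent variables that are not symmetric, and extends it to graphical models with a spectral gap (Theorem \ref{thm: graph}).

Hao and Jog also studied the entropy of $k$-dimensional projections, for which Zamir and Feder \cite{ZamFed93} had proved an EPI in the independent case. We show that these entropies are monotone on average. The randomness of the projection supplies the required symmetry, so none is assumed of $X$. The i.i.d.\ case of our result, which appears to be new for $k\ge2$, reads as follows.

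\begin{reptheorem}{thm: random}
Let $X_1,X_2,\dots$ be i.i.d.\ real random variables with finite entropy and variance. Let $A_m$ be an independent, uniformly distributed $k\times m$ matrix with orthonormal rows. Then $h\big(A_m(X_1,\dots,X_m)^\top\mid A_m\big)$ is nondecreasing in $m\ge k$.
\end{reptheorem}

For a fixed projection of a symmetric vector with finite entropy and second moments, Theorem \ref{thm: fixed} extends the bound of \cite{HaoJog18} from balanced subspaces to all subspaces, answering a question asked there. It also gives a rank-$k$ version of \eqref{eq: info}, but only up to a factor $1-1/e$. We have not been able to remove this factor.

\paragraph{Equality cases:}
Hao and Jog showed that \eqref{eq: hj} has non-Gaussian equality cases for $n=2$ and none for $n\ge3$. For inequality \eqref{eq: info} the situation is reversed.

\begin{reptheorem}{thm: equality}
Let $X$ be a symmetric vector in $\real^n$, $n\ge2$, with finite entropy and finite second moments. Equality holds in \eqref{eq: info} if and only if, for each $j$, the variables $X_j$ and $Y-X_j$ are independent Gaussians.
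\end{reptheorem}

This forces $X$ to be Gaussian when $n=2$. For every $n\ge3$ we construct non-Gaussian examples.

Section \ref{sec: main} proves the main inequality and Section \ref{sec: equality} treats equality. Projections and graphical models are the subject of Section \ref{sec: extensions}. The lemmas are proved in Appendix \ref{appendix}.

\paragraph{Notation:}
Logarithms are natural, and $X_S=(X_i)_{i\in S}$. A random vector $U$ has \emph{finite entropy} if it has a density $p$ with $\E|\log p(U)|<\infty$. It is \emph{regular} if in addition $\E|U|^2<\infty$. By the chain rule, surjective linear images of a regular vector are regular, and so are almost all conditional laws of some of its coordinates given the others. For a random element $\Xi$, we write $h(U\mid\Xi)\in[-\infty,\infty)$ for the mean entropy of the conditional law, which equals $h(U)-I(U;\Xi)$ when $U$ has finite entropy. For $U\in\real^d$ we put $N(U\mid\Xi)=(2\pi e)^{-1}e^{2h(U\mid\Xi)/d}$. Note that $h(Y_S\mid X_{S^c})=h(Y\mid X_{S^c})$. Finally, $\varphi_c$ is the density of $\mathcal N(0,c)$ on $\real$, and $\Phi$ is the standard normal distribution function.

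\section{Main results}\label{sec: main}

\begin{definition}
A tuple $X=(X_1,\dots,X_n)$ of $\real^d$-valued random vectors is \emph{symmetric} if $\varepsilon X:=(\varepsilon_1X_1,\dots,\varepsilon_nX_n)$ has the same law as $X$ for every $\varepsilon\in\{-1,1\}^n$. We do not require $X$ to have a density.
\end{definition}

\begin{theorem}\label{thm: main}
Let $X$ be symmetric, and suppose that $Y=\sum_iX_i$ has finite entropy. Then there are $\pi_1,\dots,\pi_n\ge0$ with $\sum_i\pi_i=1$ such that
\begin{equation}\label{eq: shares}
N(Y_S\mid X_{S^c})\le N(Y)\sum_{i\in S}\pi_i\qquad\text{for all }S\subseteq[n].
\end{equation}
Consequently, if $\beta_S\ge0$ and $\sum_{S\ni i}\beta_S\le1$ for all $i$, then
\begin{equation}\label{eq: main}
N(Y)\ge\sum_S\beta_S\,N(Y_S\mid X_{S^c}).
\end{equation}
\end{theorem}

The proof uses the triangular map of Rosenblatt \cite{Ros52} and Knothe \cite{Kno57}. Let $Y$ have density $p$ on $\real^d$. Choose Borel versions $p_r(y_r\mid y_1,\dots,y_{r-1})$ of its successive conditional densities, each a probability density in $y_r$. The \emph{Gaussianizing map} $G=(G_1,\dots,G_d)$ of $Y$ is given by
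\begin{equation}\label{eq: G}
G_r(y)=\Phi^{-1}\left(\int_{-\infty}^{y_r}p_r(u\mid y_1,\dots,y_{r-1})\,du\right)\in[-\infty,\infty].
\end{equation}
Given the first $r-1$ coordinates of $Y$, the variable $G_r(Y)$ is standard normal. Hence $G(Y)$ is a standard Gaussian vector. As a function of $y_r$, the map $G_r$ is finite on an open interval. There it is locally absolutely continuous, with derivative $g_r:=p_r/\varphi_1(G_r)$. If $Y$ and $-Y$ have the same law, we replace each $p_r$ by its average with its reflection through the origin, so that $G(-y)=-G(y)$.

The next lemma converts variance bounds for $G$ into entropy bounds.

\begin{lemma}\label{lem: key}
Let $Y\in\real^d$ have finite entropy and Gaussianizing map $G$, and let $\Xi$ be a random element. Suppose that each of the vectors $Y^m=Y+b_m(\Xi)$, $1\le m\le M$, has the same law as $Y$, where the $b_m$ are measurable functions. Then
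\begin{equation}\label{eq: key}
N(Y\mid\Xi)\le c\,N(Y),\qquad\text{where}\quad c=\frac1d\,\E\left|\frac1M\sum_{m=1}^MG(Y^m)\right|^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Every signed sum $\sum_i\varepsilon_iX_i$ has the law of $Y$. In particular, we may take $G$ to be odd. For $T\subseteq[n]$, put $\chi_T(\varepsilon)=\prod_{i\in T}\varepsilon_i$ and
\[
F_T(X)=2^{-n}\sum_{\varepsilon\in\{-1,1\}^n}\chi_T(\varepsilon)\,G\Big(\sum_i\varepsilon_iX_i\Big),
\]
so that almost surely
\begin{equation}\label{eq: walsh}
G\Big(\sum_i\varepsilon_iX_i\Big)=\sum_T\chi_T(\varepsilon)F_T(X).
\end{equation}
Since $G$ is odd, $F_\emptyset=0$. Also $F_T(\varepsilon X)=\chi_T(\varepsilon)F_T(X)$. If $T\ne T'$, changing the sign of one variable indexed by $T\triangle T'$ preserves the law of $X$ and reverses the sign of $\langle F_T,F_{T'}\rangle$. Thus $\E\langle F_T,F_{T'}\rangle=0$. Since $\E|G(Y)|^2=d$, the numbers $\mu_T=\E|F_T|^2/d$ form a probability distribution on the nonempty subsets of $[n]$. Define
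\[
\pi_i=\sum_{T\ni i}\frac{\mu_T}{|T|}.
\]
These numbers are nonnegative and add up to one.

Fix $S$. We apply Lemma \ref{lem: key} with $\Xi=X_{S^c}$, taking as the $Y^m$ all signed sums with $\varepsilon_i=1$ for $i\in S$. Each of them differs from $Y$ by a function of $X_{S^c}$. The average of \eqref{eq: walsh} over these signs is $\sum_{T\subseteq S}F_T$. Therefore
\begin{equation}\label{eq: mu}
\frac{N(Y\mid X_{S^c})}{N(Y)}\le\sum_{T\subseteq S}\mu_T\le\sum_{T\neq\emptyset}\mu_T\frac{|T\cap S|}{|T|}=\sum_{i\in S}\pi_i,
\end{equation}
which is \eqref{eq: shares}. Multiplying by $\beta_S$ and summing over $S$ gives \eqref{eq: main}.
\end{proof}

Putting weight $1/(n-1)$ on each set of size $n-1$ gives the leave-one-out inequality
\begin{equation}\label{eq: loo}
\sum_{j=1}^nN(Y\mid X_j)\le(n-1)N(Y).
\end{equation}
For $d=1$ this is \eqref{eq: info}. It implies monotonicity, of which \eqref{eq: chain} is the exchangeable case.

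\begin{corollary}\label{cor: monotone}
If $X$ is symmetric and regular, then
\[
H(m)=\binom nm^{-1}\sum_{|S|=m}h\left(\frac{Y_S}{\sqrt m}\,\Big|\,X_{S^c}\right)
\]
is nondecreasing in $m\in[n]$.
\end{corollary}

\begin{proof}
Let $|S|=m\ge2$. Given $X_{S^c}$, the tuple $X_S$ is almost surely symmetric and regular. Apply \eqref{eq: loo} to its conditional law, and bound the arithmetic mean of the $m$ entropy powers from below by their geometric mean. Taking logarithms and expectations, we get
\[
h(Y_S\mid X_{S^c})\ge\frac1m\sum_{j\in S}h(Y_{S\setminus j}\mid X_j,X_{S^c})+\frac d2\log\frac m{m-1}.
\]
Averaging over $S$ gives $H(m)\ge H(m-1)$.
\end{proof}

\section{Equality cases}\label{sec: equality}

In this section $d=1$. Write $g$ for the derivative $g_1$ of $G$, and $D$ for the open interval on which $G$ is finite. We first record what equality in Lemma \ref{lem: key} entails.

\begin{lemma}\label{lem: equality}
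Suppose that $d=1$ and that equality holds in \eqref{eq: key} with $c>0$. Then $g(Y^1)=\dots=g(Y^M)$ almost surely. Moreover, for almost every $\xi$, the conditional density of $Y$ given $\Xi=\xi$ equals
\[
\varphi_c\Big(\frac1M\sum_mG(y+b_m(\xi))\Big)\cdot\frac1M\sum_mg(y+b_m(\xi))
\]
when all the points $y+b_m(\xi)$ lie in $D$, and zero otherwise.
\end{lemma}

\begin{theorem}\label{thm: equality}
Let $X$ be a symmetric and regular vector in $\real^n$, $n\ge2$. Equality holds in \eqref{eq: loo} if and only if, for each $j$, the variables $X_j$ and $Y-X_j$ are independent Gaussians.
\end{theorem}

\begin{proof}
If the condition holds, then $N(Y)=\Var Y$ and $N(Y\mid X_j)=\Var Y-\Var X_j$. Symmetric variables are uncorrelated, so $\sum_j\Var X_j=\Var Y$, and equality follows.

Conversely, suppose that equality holds in \eqref{eq: loo}, and fix $j$. Then \eqref{eq: mu} is an equality for $S=[n]\setminus j$. Hence \eqref{eq: key} is an equality for $\Xi=X_j$, $Y^1=Y$ and $Y^2=Y-2X_j$. The pair $(Y,X_j)$ is regular, so $c>0$. By Lemma \ref{lem: equality}, for almost every value $x$ of $X_j$, the conditional density of $Y$ is
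\begin{equation}\label{eq: conditional}
\varphi_c\left(\frac{G(y)+G(y-2x)}2\right)\frac{g(y)+g(y-2x)}2,\qquad y\in D_x:=D\cap(D+2x).
\end{equation}
In particular $D_x$ is nonempty. The lemma also gives $g(y)=g(y-2x)$ for almost every $y$ at which \eqref{eq: conditional} is positive. At the other points of $D_x$, both $g(y)$ and $g(y-2x)$ vanish. Therefore
\begin{equation}\label{eq: constant}
G(y)-G(y-2x)\quad\text{is constant on }D_x.
\end{equation}

Since $G$ is odd, $D=(-L,L)$ for some $L\le\infty$. Choose $x>0$ satisfying \eqref{eq: constant}. If $L$ were finite, then $G(y)\to\infty$ as $y\uparrow L$, while $G(y-2x)$ would have a finite limit. Hence $D=\real$.

The set of $u$ for which $G(\cdot+u)-G(\cdot)$ is constant is a closed subgroup of $\real$. By \eqref{eq: constant} it has positive Lebesgue measure, because $X_j$ has a density. It is therefore all of $\real$. Thus $G$ is continuous and additive, hence linear, and $Y$ is Gaussian.

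Now \eqref{eq: conditional} is a centered Gaussian density in $y-x$, with a variance that does not depend on $x$. So $Y-X_j$ is Gaussian and independent of $X_j$. Dividing the characteristic function of $Y$ by that of $Y-X_j$ shows that $X_j$ is Gaussian.
\end{proof}

\subsection{Two summands}

For $n=2$ we have $Y-X_1=X_2$, and Theorem \ref{thm: equality} determines the joint law.

\begin{corollary}
A symmetric and regular vector in $\real^2$ satisfies $N(X_1+X_2)=N(X_1\mid X_2)+N(X_2\mid X_1)$ if and only if $X_1$ and $X_2$ are independent Gaussians.
\end{corollary}

\subsection{Three or more summands}

For $n\ge3$, the condition in Theorem \ref{thm: equality} concerns finitely many two-dimensional marginals, and these do not determine $X$.

\begin{corollary}
For every $n\ge3$, there is a symmetric, exchangeable, regular vector in $\real^n$ that is not Gaussian and attains equality in \eqref{eq: loo}.
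\end{corollary}

\begin{proof}
Let $\psi\ne0$ be a smooth, compactly supported, radial function on $\real^n$, and put
\[
u=\prod_{a<b}(\partial_a^2-\partial_b^2)^2\,\psi,\qquad f(x)=\prod_{i=1}^n\varphi_1(x_i)+\eta\,u(x).
\]
The function $u$ has integral zero and is invariant under sign changes and permutations. Taking Fourier transforms shows that $u\neq0$. For small $\eta>0$, the function $f$ is thus the density of a symmetric, exchangeable, regular vector. It differs from the standard Gaussian density but agrees with it outside a compact set, so it is not Gaussian.

Given $j$, choose $a<b$ different from $j$. Then $u$ is the derivative of a compactly supported function in the direction $e_a-e_b$, along which $(x_j,\sum_ix_i)$ is constant. So $(X_j,Y)$ has the same law under $f$ as under the standard Gaussian density, and Theorem \ref{thm: equality} applies.
\end{proof}

\section{Extensions}\label{sec: extensions}

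\subsection{Random projections}

For projections we use the classical Fisher information method \cite{Sta59, Bar86}, with a variance drop argument modelled on \cite{ABBN04, MadBar07}. Let $Z$ be a standard Gaussian vector independent of $(U,\Xi)$. The conditional Fisher information of $U+\sqrt tZ$ given $\Xi$ is
\begin{equation}\label{eq: fisher}
J_t(U\mid\Xi)=\frac1t\,\E\left|\E\big[Z\mid U+\sqrt tZ,\ \Xi\big]\right|^2.
\end{equation}

\begin{theorem}\label{thm: random}
Let $X$ be any regular vector in $\real^n$, and let $1\le k\le n$. For $k\le m\le n$, let $A_m$ be independent of $X$ and uniformly distributed on the $k\times m$ matrices with orthonormal rows. Then
\[
H_k(m)=\binom nm^{-1}\sum_{|S|=m}h(A_mX_S\mid A_m,X_{S^c})
\]
is nondecreasing in $m$.
\end{theorem}

\begin{proof}
Fix $S$ with $|S|=m>k$, and relabel so that $S=[m]$. Write $A=A_m$ and $\Xi=X_{S^c}$. Let $a_j$ be the $j$-th column of $A$, let $A^{(j)}$ be $A$ with that column removed, and set
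\[
K_j=I_k-a_ja_j^\top,\qquad B_j=K_j^{-1/2}A^{(j)}.
\]
Since $m>k$, the matrix $K_j$ is almost surely invertible, and $B_j$ has orthonormal rows. Multiplying $A^{(j)}$ on the right by a fixed orthogonal matrix preserves the law of $A$ and leaves $a_j$ unchanged. Hence $B_j$ has the law of $A_{m-1}$ and is independent of $a_j$. The columns of $A$ are exchangeable and $\sum_ja_ja_j^\top=I_k$, so
\begin{equation}\label{eq: EK}
\E K_j=\frac{m-1}m\,I_k.
\end{equation}

Fix $t>0$. Let $Z$ be a standard Gaussian vector in $\real^m$, independent of $(A,X)$, and put $V=X_S+\sqrt tZ$. Define
\[
\zeta=\E[AZ\mid A,\,AV,\,\Xi],\qquad
\zeta_j=\E[B_jZ_{S\setminus j}\mid B_j,\,B_jV_{S\setminus j},\,X_j,\,\Xi],\qquad u_j=K_j^{1/2}\zeta_j.
\]
By \eqref{eq: fisher}, we have $\E|\zeta|^2=tJ_t(AX_S\mid A,\Xi)$ and $\E|\zeta_j|^2=tJ_t(B_jX_{S\setminus j}\mid B_j,X_j,\Xi)$.

The pair $(a_j,Z_j)$ is independent of $(B_j,X,Z_{S\setminus j})$, so it may be added to the conditioning in $\zeta_j$. This gives
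\[
u_j=\E\big[A^{(j)}Z_{S\setminus j}\mid A,\,A^{(j)}V_{S\setminus j},\,X_j,\,Z_j,\,\Xi\big].
\]
The conditioning variables here determine $(A,AV,\Xi)$. Since $\sum_jA^{(j)}Z_{S\setminus j}=(m-1)AZ$, it follows that
\begin{equation}\label{eq: projection}
(m-1)\zeta=\E\Big[\sum_ju_j\,\Big|\,A,\,AV,\,\Xi\Big].
\end{equation}

Let $\{-1,1\}^m$ act on $(A,X,Z)$ by changing the signs of the columns of $A$. This preserves the joint law. The $j$-th sign change leaves $K_j$ and $B_j$ unchanged, and hence fixes $u_j$. The map $A\mapsto-A$ fixes $K_j$ and the $\sigma$-field in the definition of $\zeta_j$, and reverses the sign of $B_jZ_{S\setminus j}$. It therefore sends $u_j$ to $-u_j$. By \eqref{eq: projection} and Lemma \ref{lem: drop},
\[
(m-1)^2\,\E|\zeta|^2\le(m-1)\sum_j\E\big[\zeta_j^\top K_j\zeta_j\big]=\frac{(m-1)^2}m\sum_j\E|\zeta_j|^2.
\]
The last step uses \eqref{eq: EK} and the independence of $K_j$ and $\zeta_j$. As this holds for all $t>0$, Lemma \ref{lem: debruijn} yields
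\[
h(A_mX_S\mid A_m,X_{S^c})\ge\frac1m\sum_{j\in S}h(A_{m-1}X_{S\setminus j}\mid A_{m-1},X_j,X_{S^c}).
\]
Averaging over $S$ gives $H_k(m)\ge H_k(m-1)$.
\end{proof}

\subsection{Fixed projections}

\begin{theorem}\label{thm: fixed}
Let $X$ be a symmetric and regular vector in $\real^n$. Let $A$ be a $k\times n$ matrix with orthonormal rows, with columns $a_j$ ordered so that $\alpha_j=|a_j|^2$ is nonincreasing in $j$. Then
\begin{align}
h(AX)&\ge\sum_{j=1}^n\alpha_j\,h(X_j\mid X_{j+1},\dots,X_n),\label{eq: zf}\\
\sum_{j=1}^n\min\{2I(X_j;AX),\,1\}&\ge k.\label{eq: rank}
\end{align}
\end{theorem}

When all $\alpha_j$ equal $k/n$, inequality \eqref{eq: zf} is the bound $h(AX)\ge\frac knh(X)$ of \cite{HaoJog18}. For independent coordinates, it is the inequality of \cite{ZamFed93} in the symmetric case.

\begin{proof}
The first step follows \cite{HaoJog18}. Let $Z$ be an independent standard Gaussian vector in $\real^n$, and put $\zeta=\E[Z\mid X+\sqrt tZ]$. Changing the signs of $X_i$ and $Z_i$ together shows that $\E\zeta_i\zeta_j=0$ for $i\ne j$. With $\alpha_{n+1}=0$, Jensen's inequality gives
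\[
tJ_t(AX)\le\E|A\zeta|^2=\sum_{l=1}^n(\alpha_l-\alpha_{l+1})\sum_{j\le l}\E\zeta_j^2.
\]
Conditioning additionally on $(X_j,Z_j)_{j>l}$ can only increase the inner sum, and turns it into $tJ_t(X_{[l]}\mid X_{[l]^c})$. Since $\sum_l(\alpha_l-\alpha_{l+1})\,l=k$, Lemma \ref{lem: debruijn} gives
\[
h(AX)\ge\sum_l(\alpha_l-\alpha_{l+1})\,h(X_{[l]}\mid X_{[l]^c}).
\]
By the chain rule, this is \eqref{eq: zf}.

For \eqref{eq: rank}, let $T=\{j:2I(X_j;AX)\ge1\}$. We may assume $|T|<k$. Let $P$ be the projection of $\real^k$ onto the orthogonal complement of $\{a_j:j\in T\}$, a space of dimension $d\ge k-|T|$. The tuple $(X_jPa_j)_{j\notin T}$ is symmetric, and its sum $PAX$ has finite entropy in that space. By data processing and \eqref{eq: shares}, there is a probability vector $(\pi_j)_{j\notin T}$ with
\[
2I(X_j;AX)\ge-d\log(1-\pi_j)\ge d\,\pi_j,\qquad j\notin T.
\]
The left side of \eqref{eq: rank} is thus at least $|T|+d\ge k$.
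\end{proof}

\subsection{Graphical models}

Lemma \ref{lem: key} can also be used with resampling in place of sign changes. No symmetry is then needed.

\begin{theorem}\label{thm: graph}
Let $X_1,\dots,X_n$ take values in $\real^d$, and let $Y=\sum_iX_i$ have finite entropy. For each $j$, let $\partial j\subseteq[n]\setminus j$ be such that $X_j$ is conditionally independent of $X_{[n]\setminus j}$ given $X_{\partial j}$. Suppose that
\begin{equation}\label{eq: gap}
\gamma\Var F(X)\le\sum_j\E\Var\big(F(X)\mid X_{[n]\setminus j}\big)
\end{equation}
for all square-integrable real functions $F$. Then
\[
\sum_{j=1}^nN(Y\mid X_j,X_{\partial j})\le(n-\gamma)N(Y).
\]
\end{theorem}

For independent variables we may take $\partial j=\emptyset$, and $\gamma=1$ by the Efron--Stein inequality \cite{EfrSte81}. This recovers the leave-one-out inequality of \cite{ABBN04}.

\begin{proof}
Fix $j$. Given $X$, draw $X_j^1,\dots,X_j^M$ independently from the conditional law of $X_j$ given $X_{\partial j}$. Each $Y^m=Y-X_j+X_j^m$ has the law of $Y$. With $\Xi=(X_j,X_{\partial j},X_j^1,\dots,X_j^M)$, we have $h(Y\mid\Xi)=h(Y\mid X_j,X_{\partial j})$. Put
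\[
v_j=\E\left|G(Y)-\E\big[G(Y)\mid X_{[n]\setminus j}\big]\right|^2.
\]
Given $X_{[n]\setminus j}$, the vectors $G(Y^m)$ are independent copies of $G(Y)$. The constant in Lemma \ref{lem: key} is therefore $c=1-(1-1/M)v_j/d$. Let $M\to\infty$ and sum over $j$. Applying \eqref{eq: gap} to each coordinate of $G(Y)$ gives $\sum_jv_j\ge\gamma d$, and the result follows.
\end{proof}

\section{Conclusion}

We have shown that the subset-sum entropy power inequalities, and with them the monotonicity of entropy, hold in conditional form for symmetric random vectors, under the finiteness assumptions stated above. The constants are those of the independent case. The proof reduces the whole family to variance bounds for one function, the Gaussianizing map of the sum. Independence, sign symmetry and a spectral gap are three ways of obtaining such bounds.

The main question we leave open concerns a fixed matrix $A$ of rank $k$. If $X$ is regular, and is symmetric or has independent coordinates, is it true that
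\begin{equation}\label{eq: open}
\sum_{j=1}^n\left(1-e^{-2I(X_j;AX)}\right)\ge k\,?
\end{equation}
Equality holds for all independent Gaussians, and the case $k=1$ is \eqref{eq: info}. For symmetric $X$, inequality \eqref{eq: rank} proves \eqref{eq: open} with $(1-1/e)k$ on the right, since $1-e^{-u}\ge(1-1/e)\min\{u,1\}$ for $u\ge0$. For independent coordinates, a positive answer would contain both the leave-one-out inequality of \cite{ABBN04} and, by iteration, the inequality of Zamir and Feder.

\appendix
\section{Proofs of lemmas}\label{appendix}

\begin{proof}[Proof of Lemmas \ref{lem: key} and \ref{lem: equality}]
Let $p$ be the density of $Y$. By the definition of $g_r$, we have $0<g_r(Y)<\infty$ and
\begin{equation}\label{eq: jacobian}
p(Y)=\prod_{r=1}^d\varphi_1(G_r(Y))\,g_r(Y)
\end{equation}
almost surely. Put $\ell=\sum_r\log g_r$. Since $Y$ has finite entropy and $G(Y)$ is Gaussian, $\ell(Y)$ is integrable. Each $Y^m$ has the law of $Y$, so
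\begin{equation}\label{eq: same}
\E\,\ell(Y^m)=\E\,\ell(Y),\qquad1\le m\le M.
\end{equation}

Fix $s>0$. For a value $\xi$ of $\Xi$, define
\[
W_r(y,\xi)=\frac1M\sum_mG_r(y+b_m(\xi)),\qquad w_r(y,\xi)=\frac1M\sum_mg_r(y+b_m(\xi))
\]
when all the terms $G_r(y+b_m(\xi))$ are finite. Otherwise set $W_r=w_r=0$. Let
\[
q(y\mid\xi)=\prod_{r=1}^d\varphi_s\big(W_r(y,\xi)\big)\,w_r(y,\xi).
\]
The $r$-th factor depends on $y$ only through $y_1,\dots,y_r$. For fixed $y_1,\dots,y_{r-1}$, it vanishes outside an open interval of values of $y_r$. On that interval, $W_r$ is nondecreasing and locally absolutely continuous, with derivative $w_r$. The integral of this factor over $y_r$ is therefore at most one. Integrating over $y_d,\dots,y_1$ in turn gives $\int q(y\mid\xi)\,dy\le1$.

Consider the random variable
\[
R=\sum_{r=1}^d\left[\log\Big(\frac1M\sum_mg_r(Y^m)\Big)-\frac1M\sum_m\log g_r(Y^m)\right].
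\]
It is nonnegative by concavity of the logarithm. Writing $W=\frac1M\sum_mG(Y^m)$ and using \eqref{eq: jacobian}, we have almost surely
\[
\log\frac{q(Y\mid\Xi)}{p(Y)}=-\frac d2\log s-\frac{|W|^2}{2s}+\frac{|G(Y)|^2}2+R+\frac1M\sum_m\ell(Y^m)-\ell(Y).
\]
By \eqref{eq: same} and the definition of $c$,
\begin{equation}\label{eq: test}
\E\log\frac{q(Y\mid\Xi)}{p(Y)}=\frac d2\Big(1-\frac cs-\log s\Big)+\E R.
\end{equation}

If $I(Y;\Xi)=\infty$, then $N(Y\mid\Xi)=0$ and \eqref{eq: key} holds. Otherwise $Y$ has a conditional density $p(y\mid\xi)$. Since $q(\cdot\mid\xi)$ has mass at most one, Gibbs' inequality gives
\begin{equation}\label{eq: gibbs}
I(Y;\Xi)-\E\log\frac{q(Y\mid\Xi)}{p(Y)}=\E\log\frac{p(Y\mid\Xi)}{q(Y\mid\Xi)}\ge0.
\end{equation}
In this case $c>0$, for if $c=0$ we could let $s\to0$ in \eqref{eq: test} and conclude that $I(Y;\Xi)=\infty$. Choosing $s=c$ gives $I(Y;\Xi)\ge-\frac d2\log c$, which is \eqref{eq: key}.

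If equality holds in \eqref{eq: key} with $c>0$, then $I(Y;\Xi)$ is finite, $\E R=0$, and \eqref{eq: gibbs} is an equality for $s=c$. Strict concavity of the logarithm then forces $g_r(Y^1)=\dots=g_r(Y^M)$ almost surely. Equality in \eqref{eq: gibbs} forces $p(\cdot\mid\xi)=q(\cdot\mid\xi)$ almost everywhere, for almost every $\xi$. For $d=1$ these are the assertions of Lemma \ref{lem: equality}.
\end{proof}

\begin{lemma}\label{lem: drop}
Let $\{-1,1\}^m$ act on a probability space by measure-preserving maps, and let $u_1,\dots,u_m$ be square-integrable random vectors. Suppose that each $u_j$ is fixed by the $j$-th sign change and is sent to $-u_j$ by $(-1,\dots,-1)$. Then
\[
\E\Big|\sum_ju_j\Big|^2\le(m-1)\sum_j\E|u_j|^2.
\]
\end{lemma}

\begin{proof}
Write $u_j=\sum_Tu_{j,T}$, where $u_{j,T}=2^{-m}\sum_\varepsilon\chi_T(\varepsilon)\,u_j\circ\varepsilon$. As in the proof of Theorem \ref{thm: main}, components with different $T$ are orthogonal. The hypotheses give $u_{j,T}=0$ if $j\in T$ or $T=\emptyset$. For each $T$, at most $m-1$ of the $u_{j,T}$ are therefore nonzero, so $|\sum_ju_{j,T}|^2\le(m-1)\sum_j|u_{j,T}|^2$. Take expectations and sum over $T$.
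\end{proof}

\begin{lemma}\label{lem: debruijn}
For $0\le l\le L$, let $U_l\in\real^{k_l}$ have finite second moments, and let $\Xi_l$ be a random element. Let $\lambda_1,\dots,\lambda_L\ge0$ satisfy $\sum_{l\ge1}\lambda_lk_l=k_0$. If $J_t(U_0\mid\Xi_0)\le\sum_{l\ge1}\lambda_lJ_t(U_l\mid\Xi_l)$ for all $t>0$, then
\[
h(U_0\mid\Xi_0)\ge\sum_{l\ge1}\lambda_l\,h(U_l\mid\Xi_l).
\]
\end{lemma}

\begin{proof}
Put $h_l(t)=h(U_l+\sqrt tZ\mid\Xi_l)$, where $Z$ is an independent standard Gaussian vector in $\real^{k_l}$. We use two standard facts about laws with finite second moments (see \cite{Bar86, Rio11}): de Bruijn's identity, and the convergence of the entropy of the Gaussian perturbation as $t\downarrow0$. Applied to the conditional laws, with monotone convergence for the second, they give
\[
h_l(s)-h_l(t)=\frac12\int_t^sJ_\tau(U_l\mid\Xi_l)\,d\tau,\qquad\lim_{t\downarrow0}h_l(t)=h(U_l\mid\Xi_l).
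\]
Hence $\delta(t)=h_0(t)-\sum_{l\ge1}\lambda_lh_l(t)$ is nonincreasing. Moreover,
\[
0\le h_l(t)-\frac{k_l}2\log(2\pi et)\le\frac{k_l}2\log\Big(1+\frac{\E|U_l|^2}{k_lt}\Big).
\]
By the condition on the dimensions, $\delta(t)\to0$ as $t\to\infty$. So $\delta(t)\ge0$ for all $t>0$, and it remains to let $t\downarrow0$.
\end{proof}

\end{document}
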